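\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Pip}{\Pi_\perp}
\newcommand{\D}{\mathrm{D}}
\DeclareMathOperator{\spn}{span}

\title{Newton's method for logistic regression when no minimizer exists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the logistic or softmax risk has no minimizer, Newton's method with backtracking still has an
exact asymptotic description, on every dataset and from every starting point.
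It eventually takes only full steps, its excess risk is $(\kappa+o(1))e^{-t}$ for some $\kappa>0$,
and its iterates approach a ray $\bar w+t\bar u$ exponentially fast.
For almost every starting point, the velocity $\bar u$ is a \emph{vertex} of the polyhedron of predictors
with margin at least one on the separable part of the data and zero on the rest.
Conversely, every vertex is reached from an open set of starting points.
\end{abstract}

\section{Introduction}

Given examples $((x_i,y_i))_{i=1}^n$ with labels in a finite set $\mathcal Y$, and a feature map $\phi$ into $\R^d$,
multinomial logistic regression minimizes the risk
\[
  \cR(w):=\sum_{i=1}^n\ln\sum_{y\in\mathcal Y}\exp\big(-\ip{z_{iy}}{w}\big),
  \qquad z_{iy}:=\phi(x_i,y_i)-\phi(x_i,y).
\]
This form covers binary logistic regression, where each example contributes the vectors $0$ and $y_ix_i$.
It also covers softmax output layers and log-linear models for contingency tables.
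Assume that the $z_{iy}$ span $\R^d$; otherwise, everything below takes place in their span.
The classical solver is \emph{Newton's method},
\[
  w_{t+1}:=w_t+\eta_t\,\delta(w_t),\qquad \delta(w):=-\nabla^2\cR(w)^{-1}\nabla\cR(w),
\]
which for this risk is the same as Fisher scoring, iteratively reweighted least squares \citep{nw},
and natural gradient descent \citep{amari}. The step $\eta_t$ is found by backtracking: it is the largest
$h\in\{\eta,\eta/2,\eta/4,\dots\}$ which, at $w=w_t$, passes the test
\begin{equation}\label{eq:armijo}
  \cR\big(w+h\delta(w)\big)\le\cR(w)+\tfrac h4\ip{\nabla\cR(w)}{\delta(w)}.
\end{equation}
Here $\eta\in(0,1]$ is fixed, and $\eta=1$ is the standard choice.

If $\cR$ has a minimizer, the behavior of this method is textbook material. However, the minimizer disappears as soon as some
direction raises one of the \emph{margins} $\ip{z_{iy}}{w}$ and lowers none. A rare indicator feature which occurs with
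only one label is enough. Gradient descent is well understood in this situation: it
converges in direction to a maximum margin predictor \citep{soudry,jt}.
For Newton's method, the usual guarantees do not apply, because the sublevel sets are unbounded and the Hessian degenerates.
\citet{kerekes} found the limiting direction in continuous time when the examples are linearly independent.
With more examples than dimensions, they showed that the limit cannot in general be an $\ell_p$ maximum margin predictor,
and they left it unidentified.

This paper determines the limiting behavior of the discrete method on arbitrary data. Let $I_+$ be the set of pairs $(i,y)$
whose margin can be raised without lowering any other, and let $I_0$ be the remaining pairs. The answer is stated in terms of the
\emph{margin polyhedron}
\[
  P:=\big\{u\in\R^d\ :\ \ip{z_{iy}}{u}\ge1\text{ on }I_+,\quad \ip{z_{iy}}{u}=0\text{ on }I_0\big\}.
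\]

\begin{theorem}[Summary of Theorems~\ref{thm:struct}, \ref{thm:risk} and \ref{thm:param}]\label{thm:main}
Suppose $\cR$ has no minimizer, and let $\eta\in(0,1]$ be arbitrary.
\begin{enumerate}
\item \textbf{(Risk.)} For every $w_0$, eventually $\eta_t=\eta$, and there are $\kappa,c>0$ with
\[
  \cR(w_t)-\inf\cR=\big(\kappa+\cO(e^{-ct})\big)\,e^{-\eta t}.
\]
\item \textbf{(Parameters.)} For every $w_0$, there are vectors $\bar w,\bar u$ and $c>0$ with
\[
  w_t=\bar w+\eta t\,\bar u+\cO(e^{-ct}).
\]
The velocity $\bar u$ belongs to a finite subset of $P$ which depends only on the data.
\item \textbf{(Implicit bias.)} For Lebesgue-almost every $w_0$, the velocity $\bar u$ is a vertex of $P$.
Each vertex of $P$ is the velocity for a nonempty open set of $w_0$.
\end{enumerate}
\end{theorem}

Thus the standard method reaches excess risk $\epsilon$ after $\ln(1/\epsilon)+\cO(1)$ iterations, with a leading constant that
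does not depend on the margin, the dimension, or the sample size. Its implicit bias is also unlike that of gradient descent.
Gradient descent selects the shortest point of $P$ from every initialization, whereas the velocities that Newton's method
reaches from sets of positive measure are exactly the vertices of $P$.
The hidden constants depend on the data, $w_0$ and $\eta$, and no polynomial bound on them is claimed.
Nor is there a formula here for the vertex reached from a particular $w_0$.

The remaining sections proceed as follows.

\paragraph{Problem structure (Section~\ref{sec:struct}).}
Four small examples introduce $P$ and the finite set of possible velocities. The section ends with
a formula for weighted least squares which remains useful however disparate the weights become.

\paragraph{Risk convergence (Section~\ref{sec:risk}).}
Although the Hessian degenerates, the Newton direction is bounded on every sublevel set, and this gives some linear rate.
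Near the infimum, a full step raises the smallest margins in $I_+$ by almost exactly one, and this gives the exact rate.

\paragraph{Parameter convergence (Section~\ref{sec:param}).}
The smallest margins need not span the space. The remaining directions are handled one layer at a time.
In each such layer the dynamics are repelling, which yields both convergence to a ray and the rarity of limits other than vertices.
An example shows that full steps can lead to a different limit than the continuous-time Newton flow.

\paragraph{Related work (Section~\ref{sec:related}).}
The last section compares with earlier results and credits the tools used in the proofs.

\subsection{Notation}

A pair $(i,y)$ is abbreviated to $a$; when $a$ and $i$ occur in one expression, $i$ is the example of $a$.
The Euclidean norm is $|\cdot|$, and $\Pi_U$ is the orthogonal projection onto a subspace $U$. Suppressing the dependence on $w$, define
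\[
  N_i:=\sum_y e^{-\ip{z_{iy}}{w}},\qquad p_a:=\frac{e^{-\ip{z_a}{w}}}{N_i},\qquad
  \bar z_i:=\sum_y p_{iy}z_{iy},\qquad \hat z_a:=z_a-\bar z_i .
\]
Then
\[
  g:=-\nabla\cR=\sum_a p_az_a,\qquad H:=\nabla^2\cR=\sum_a p_a\hat z_a\hat z_a^\top=\sum_a p_az_a\hat z_a^\top .
\]
Since $z_{iy_i}=0$ and the $z_a$ span $\R^d$, each $N_i\ge1$ and $H$ is positive definite. For $\delta=H^{-1}g$, set
\[
  \beta_i:=\ip{\bar z_i}{\delta},\qquad s_a:=\ip{\hat z_a}{\delta},\qquad
  \lambda^2:=\ip g\delta=\sum_i\beta_i=\sum_a p_as_a^2 .
\]
The equation $H\delta=g$ then reads
\begin{equation}\label{eq:normal}
  \sum_a p_a\big(\ip{z_a}{\delta}-1-\beta_i\big)z_a=0 .
\end{equation}
Let $S:=\spn\{z_a:a\in I_0\}$ and $\Pip:=\Pi_{S^\perp}$, and write
\[
  \bar\cR:=\inf\cR,\qquad \Delta:=\cR(w)-\bar\cR,\qquad Q:=\sum_{a\in I_+}p_a,\qquad v:=\Pi_Sw .
\]
A subscript $t$ means evaluation at $w_t$. Positive constants $c,C$ may change between occurrences, and $\asymp$ means equality up to
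such factors. The symbol $\zeta_t$ stands for any scalar or vector sequence which is $\cO(e^{-ct})$ for some $c>0$.

\section{Problem structure}\label{sec:struct}

The following binary problems, each specified by its vectors $y_ix_i$, display the objects that appear in Theorem~\ref{thm:struct}.

\paragraph{One example.}
For $\cR(w)=\ln(1+e^{-w})$, the Newton direction is $\delta(w)=1+e^{-w}$. The velocity tends to $1$, the vertex of $P=[1,\infty)$,
and late full steps divide the risk by about $e$.

\paragraph{Independent examples.}
If the vectors form a basis, then the margins are coordinates in which each component of $\delta$ is as above.
Here $P$ is a translated cone. Its only vertex is the predictor with all margins equal to one.

\paragraph{Several vertices.}
Take $(1,0)$, $(2,\alpha)$ and $(2,-\alpha)$ with $\alpha>0$. The vertices of $P$ are $(1,\pm1/\alpha)$, and the midpoint $(1,0)$ of the edge between them
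is the maximum margin predictor. From the origin, symmetry keeps the iterates on the first axis, so limits other than vertices do occur.
By Theorem~\ref{thm:main}, almost every start leads instead to a vertex. Its normalized margin is below $\alpha$, although margin $1$ is available.

\paragraph{Partial separation.}
Take $(1,0)$, $(0,-1)$, and two copies of $(0,1)$. Only the first vector is in $I_+$. The subspace $S$ is the second axis,
and on it the risk has the finite optimum $\ln2$. The first coordinate diverges.

\medskip
In general, define the risk of the inseparable part as
\[
  \cR_S(w):=\sum_{i=1}^n\ln\sum_{y:(i,y)\in I_0}e^{-\ip{z_{iy}}{w}},
\]
which depends only on $\Pi_Sw$. To capture points such as the midpoint above, list the margins of each $u\in P$ in nondecreasing order.
Call $u$ the \emph{center} of a face of $P$ if it lies in that face and its list is lexicographically larger than the list of every other point of the face.
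A vertex is its own center.

\begin{theorem}\label{thm:struct}
The risk attains its infimum if and only if $I_+$ is empty. In addition, the following hold.
\begin{enumerate}
\item \textbf{(Bounded part.)} On $S$, the function $\cR_S$ has a positive definite Hessian and satisfies $\cR_S(v)\ge c|v|$.
Its unique minimizer $\bar v\in S$ has $\cR_S(\bar v)=\bar\cR$.
\item \textbf{(Divergent part.)} The polyhedron $P\subseteq S^\perp$ has a vertex, and $u\in P$ is a vertex if and only if
$\{z_a:\ip{z_a}{u}\le1\}$ spans $\R^d$. There are finitely many centers, and unbounded faces have none.
\end{enumerate}
\end{theorem}

The decomposition in this theorem is known. The short proof in the appendix follows that of \citet{jt} for the binary case.
From now on, $I_+$ is assumed nonempty.

Equation~\eqref{eq:normal} is the optimality condition of a least squares problem with weights $p_a$, whose ratios will be unbounded.
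The next formula, a consequence of Cramer's rule and the Cauchy--Binet identity, is suited to such weights.

\begin{lemma}[\citealp{bt}]\label{lem:ls}
Let $Y$ be a matrix of full column rank $k$, let $\pi_a>0$ be weights on its rows, and let $b$ be a vector.
The minimizer of $\sum_a\pi_a((Y\xi)_a-b_a)^2$ is the convex combination
\[
  \xi=\sum_B\omega_B\,Y_B^{-1}b_B,\qquad \omega_B\propto\det(Y_B)^2\prod_{a\in B}\pi_a,
\]
where $B$ ranges over the sets of $k$ independent rows. In particular, $|\xi|\le C\max_a|b_a|$ with $C$ depending only on $Y$.
\end{lemma}

\section{Risk convergence}\label{sec:risk}

The excess risk has the following exact asymptotics.

\begin{theorem}\label{thm:risk}
For every $w_0$ and $\eta\in(0,1]$, it holds that $\eta_t=\eta$ for all large $t$, and there is $\kappa>0$ with
\[
  \cR(w_t)-\bar\cR=(\kappa+\zeta_t)\,e^{-\eta t},\qquad |\Pi_Sw_t-\bar v|=\cO(e^{-\eta t}).
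\]
\end{theorem}

The argument has three parts.
\begin{enumerate}
\item A bound on the Newton direction gives a linear rate which depends on the data (Lemma~\ref{lem:bounded}).
\item Near the infimum, the least squares problem fits its targets almost perfectly (Lemma~\ref{lem:fit}), so backtracking stops (Lemma~\ref{lem:full}).
\item An almost perfect fit freezes the rescaled probabilities $e^{\eta t}p_a(w_t)$ (Lemma~\ref{lem:lock}).
\end{enumerate}

Fix $M>\bar\cR$ and let $\cW:=\{w:\cR(w)\le M\}$, which is an unbounded set. The constants in the next two lemmas depend only on the data and $M$.

\begin{lemma}\label{lem:bounded}
On $\cW$, it holds that $|\delta|\le C$ and $\lambda^2\asymp\Delta$, and every $h\in(0,c]$ passes the test \eqref{eq:armijo}.
Consequently, if $w_0\in\cW$, then $\Delta_t\le(1-c\eta)^t\Delta_0$.
\end{lemma}

\begin{lemma}\label{lem:fit}
On $\cW$,
\[
  |\Pi_S\delta|+\max_i|\beta_i|\le C\sqrt\Delta
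  \qquad\text{and}\qquad
  \sum_{a\in I_+}p_a\big(\ip{z_a}{\delta}-1\big)^2\le C\,Q\,\Delta^{c}.
\]
\end{lemma}

The second inequality holds because $w$ itself supplies a good fit. When $\Delta$ is small, the pairs in $I_+$ with appreciable weight
have large margins whose ratios are close to one. A rescaling of $\Pip w$ therefore gives all of them margin close to one.
As there are only finitely many sets of pairs, some vector gives all of them margin exactly one.

To control the line search, put $\varphi(h):=\cR(w+h\delta)$. Jensen's inequality gives $p_a(w+h\delta)\le p_a(w)e^{-hs_a}$.
Moreover, $\varphi''(h)$ is a sum of variances, each at most the mean squared deviation from $\beta_i$. Hence
\begin{equation}\label{eq:curv}
  \varphi'(0)=-\lambda^2,\qquad \varphi''(h)\le\sum_a p_as_a^2e^{-hs_a}.
\end{equation}

\begin{lemma}\label{lem:full}
There is $\Delta^*>0$, depending only on the data, such that every $h\in(0,1]$ passes \eqref{eq:armijo} whenever $\Delta\le\Delta^*$.
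\end{lemma}
\begin{proof}
Take $M=\bar\cR+1$. For small $\Delta$, Lemma~\ref{lem:fit} shows that each pair with $s_a<-1/4$ lies in $I_+$ and has $|\ip{z_a}{\delta}-1|\ge1$.
These pairs therefore have total weight at most $CQ\Delta^c\le C\lambda^2\Delta^c$, where $Q\le\Delta$ was used (Lemma~\ref{lem:basic}).
Since the $s_a$ are bounded, \eqref{eq:curv} gives $\varphi''\le(e^{1/4}+C\Delta^c)\lambda^2\le\frac32\lambda^2$ on $[0,1]$.
Thus $\varphi(h)\le\varphi(0)-h\lambda^2+\frac34h^2\lambda^2\le\varphi(0)-h\lambda^2/4$.
\end{proof}

The third part is stated for a general speed $\theta$, since it will be reused. For a nonempty $J\subseteq I_+$, a real $\theta$, and $a\in J$, define
\begin{equation}\label{eq:defs}
\begin{gathered}
  q_a(t):=e^{\theta\eta t}p_a(w_t),\qquad F_t:=\sum_{a\in J}q_a(t),\qquad \pi_a(t):=\frac{q_a(t)}{F_t},\\
  r_a(t):=\ip{z_a}{\delta_t}-\theta,\qquad E_t:=\sum_{a\in J}\pi_a(t)\,r_a(t)^2 .
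\end{gathered}
\end{equation}

\begin{lemma}\label{lem:lock}
If $E_t=\zeta_t$, then $q_a(t)=\bar q_a+\zeta_t$ for some $\bar q_a\ge0$, not all zero.
If $\bar q_a>0$, then $\ip{z_a}{w_t}-\theta\eta t$ equals a constant plus $\zeta_t$.
If $\bar q_a=0$, then $\liminf_t\ip{z_a}{w_t}/(\eta t)>\theta$.
\end{lemma}

Lemmas~\ref{lem:bounded} and \ref{lem:fit} verify the hypothesis for $J=I_+$ and $\theta=1$, and the appendix deduces Theorem~\ref{thm:risk} with $\kappa=\sum_a\bar q_a$.

Lemma~\ref{lem:full} also covers implementations with no line search. If the iteration $w_{t+1}=w_t+\eta\delta_t$ satisfies $\liminf_t\cR(w_t)=\bar\cR$,
then it eventually coincides with the backtracking iteration. Theorem~\ref{thm:risk} and the first part of Theorem~\ref{thm:param} then apply to it.

\section{Parameter convergence}\label{sec:param}

The iterates always approach a ray, and its velocity is characterized as follows.

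\begin{theorem}\label{thm:param}
Fix $\eta\in(0,1]$.
\begin{enumerate}
\item \textbf{(Every initialization.)} For every $w_0$, there are a vector $\bar w$ with $\Pi_S\bar w=\bar v$ and a center $\bar u$ of a face of $P$ such that
\[
  w_t=\bar w+\eta t\,\bar u+\zeta_t,\qquad \delta_t=\bar u+\zeta_t .
\]
\item \textbf{(Typical initializations.)} Each vertex of $P$ equals $\bar u$ for a nonempty open set of $w_0$.
The set of $w_0$ for which $\bar u$ is not a vertex has Lebesgue measure zero.
\end{enumerate}
\end{theorem}

In particular, $I_+=\{a:\ip{z_a}{\delta_t}>1/2\}$ for all large $t$, so a late Newton direction identifies the separable part of the data exactly.

\subsection{Convergence to a ray}

Call a subspace $U\supseteq S$ \emph{settled} if $\Pi_Uw_t=w_U+\eta t\,u_U+\zeta_t$ for some $w_U,u_U\in U$, and
\[
  \liminf_t\frac{\ip{z_a}{w_t}}{\eta t}>1\qquad\text{whenever } z_a\notin U .
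\]
By Theorem~\ref{thm:risk} and Lemma~\ref{lem:lock} with $J=I_+$ and $\theta=1$, the subspace $U_1:=S+\spn\{z_a:\bar q_a>0\}$ is settled.
The goal is to enlarge it to $\R^d$. So fix a settled $U\ne\R^d$, and let $J:=\{a:z_a\notin U\}$.
These pairs contribute a vanishing fraction of the excess risk, yet they alone determine the motion in $U^\perp$.
The first step is to find their speed.

\begin{lemma}\label{lem:speed}
The sequence $\theta_t:=\min_{a\in J}\ip{z_a}{w_t}/(\eta t)$ converges to some $\theta>1$.
\end{lemma}

Now use the notation \eqref{eq:defs} with this $J$ and $\theta$. The least squares problem asks each margin to grow at speed one, while
the margins in $J$ grow faster. In $U^\perp$, the method therefore works to slow them down, which makes the rescaled weight $F_t$ \emph{increase}.

\begin{lemma}\label{lem:ascent}
It holds that $\ln F_t=o(t)$ and $\ln F_{t+1}\ge\ln F_t+\frac{\eta}{\theta-1}E_t+\zeta_t$.
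\end{lemma}

The appendix shows that $E_t$ can be small only if $\ln F_t$ is near the minimum of a certain convex function.
If $\ln F_t$ ever exceeded this minimum by more than an exponentially small amount, it would grow linearly from then on,
contradicting $\ln F_t=o(t)$. This leads to the main lemma.

\begin{lemma}\label{lem:layer}
It holds that $E_t=\zeta_t$, and the limits given by Lemma~\ref{lem:lock} satisfy $\sum_{a\in J}\bar q_az_a\in U$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:param}, part 1]
By Lemmas~\ref{lem:lock} and \ref{lem:layer}, the subspace $U+\spn\{z_a:a\in J,\ \bar q_a>0\}$ is settled and strictly contains $U$.
Iterating gives settled subspaces $U_1\subsetneq\dots\subsetneq U_k=\R^d$. Hence $w_t=\bar w+\eta t\bar u+\zeta_t$, and taking differences gives $\delta_t=\bar u+\zeta_t$.
Theorem~\ref{thm:risk} and Lemma~\ref{lem:lock} give $\Pi_S\bar w=\bar v$ and $\bar u\in P$.

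Let $\bar u+x$, with $x\neq0$, lie in the smallest face of $P$ containing $\bar u$. Then $x\perp U_1$.
Let $j$ be the largest index with $x\perp U_j$, and take $J$, $\theta$ and $\bar q$ from the step with $U=U_j$.
Every margin of $\bar u$ below $\theta$ belongs to a vector in $U_j$, so adding $x$ leaves it unchanged.
On the other hand, $\sum_{a\in J}\bar q_a\ip{z_a}{x}=0$, and some term is nonzero because $x\not\perp U_{j+1}$.
Thus some pair whose margin at $\bar u$ is $\theta$ has a smaller margin at $\bar u+x$.
The multiset of margins below $\theta$ has strictly grown, so the sorted list of $\bar u+x$ is lexicographically smaller. Therefore $\bar u$ is the center of the face.
\end{proof}

\subsection{Only vertices attract}

Near a ray whose velocity is a vertex, the smallest margins determine all of $\delta$.
Lemma~\ref{lem:fit} then shows that the deviations from the ray are summable.

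\begin{lemma}\label{lem:attract}
For each vertex $u$ of $P$, there is a nonempty open set of $w_0$ for which $\bar u=u$.
\end{lemma}

Along every other ray, the linearized iteration has an expanding direction.

\begin{lemma}\label{lem:repel}
Let $(\bar w,\bar u)$ describe the ray of some trajectory. As $x\to\bar w$ and $\tau\to\infty$, the Jacobian $\D\delta(x+\tau\bar u)$ converges to a matrix $A$.
If $\bar u$ is not a vertex, then $A$ has a positive real eigenvalue.
\end{lemma}

It follows that the points which stay close to such a ray form a null set. To pull this set back to time zero, the iteration must not
collapse sets of positive measure. This needs an argument when $h=1$, because the Jacobian of a full Newton step for $\cR_S$ vanishes at $\bar v$.

\begin{lemma}\label{lem:null}
For each $h\in(0,1]$, the preimage of a null set under $\Phi_h(w):=w+h\delta(w)$ is null.
\end{lemma}

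The appendix combines these three lemmas to prove the second part of Theorem~\ref{thm:param}.

\subsection{Full steps do not follow the flow}

The continuous-time Newton flow $\dot w=\delta(w)$ satisfies $g(w(\tau))=e^{-\tau}g(w(0))$, so it conserves the direction of the gradient.
Full steps break this conservation law, and the effect can persist in the limit.

\begin{proposition}\label{prop:example}
Consider the binary problem with $2000$ copies of $(1,0)$, three copies of $(2,1)$, and one copy each of $(2,-1)$ and $(8,-1)$. Let
\[
  \Omega:=\big\{w\in\R^2:\ w^{(2)}\ge1.9,\ \ 2w^{(1)}-w^{(2)}\ge1.9\big\}.
\]
From $w_0=0$ with $\eta=1$, the iterates lie in $\Omega$ for all $t\ge1$, and $\bar u=(1,1)$. The Newton flow from $0$ never enters $\Omega$.
\end{proposition}

\section{Related work}\label{sec:related}

The closest work is that of \citet{kerekes} on natural gradient flow for separable binary data. They prove that the margins grow linearly at a common speed
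when the examples are independent, which is the second example of Section~\ref{sec:struct}. For more examples than dimensions, they prove invariance under
invertible linear maps of the data. Theorem~\ref{thm:main} treats the discrete method, including full steps, with any number of examples and classes and with no separability assumption.

For gradient descent, \citet{soudry} proved convergence in direction to the maximum margin predictor on separable data, and \citet{jt} extended this to arbitrary data.
\citet{gunasekar} studied other geometries, including natural gradient descent for a fixed potential on regression problems.
An induction over nested subspaces appears in the treatment of degenerate data by \citet{soudry}. There the later layers add iterated logarithms to the iterates, whereas here they are repelling.

Separation has a long history in statistics \citep{aa}. \citet{geyer} describes the limiting model through directions of recession,
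and \citet{eck} study arbitrary likelihood-maximizing sequences in order to recover this model from the output of a solver.
These works do not determine which sequence a given solver produces. The split into $I_0$ and $I_+$ also appears in the analysis of AdaBoost by \citet{mrs}.
The version with the subspace $S$ and the offset $\bar v$ is taken from \citet{jt}. So is the idea, used in Lemma~\ref{lem:bounded}, of lower bounding the gradient
through strong convexity on $S$ and through a separating direction on $S^\perp$.

Analyses of Newton-type methods for logistic regression commonly rest on a form of self-concordance \citep{bach}.
The resulting global linear rates involve the diameter of a sublevel set \citep{ksj,doikov} or an explicit regularizer \citep{mbr}.
Interior-point methods can minimize a log-sum-exp function without a minimizer in a number of iterations logarithmic in the accuracy \citep{blnw}.
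Those bounds have explicit constants, unlike the ones here, but they concern different algorithms or bounded problems.

Several tools come from other areas. The uniform bound in Lemma~\ref{lem:ls} is also found in \citet{stewart} and \citet{todd},
and least squares with widely separated weights underlies the layered steps of \citet{vy}. The center of a face is an instance of the nucleolus \citep{schmeidler},
and the way it is recognized from Lemma~\ref{lem:layer} follows the balancedness criterion of \citet{kohlberg}. The same kind of point is the limit of the exponential penalty path
in linear programming \citep{csm}. The plan of covering unstable limits by countably many null sets and pulling them back is that of \citet{lee} and \citet{pp} for saddle points.

\begin{thebibliography}{99}\small
\bibitem[Albert and Anderson(1984)]{aa} A.~Albert and J.~A. Anderson. On the existence of maximum likelihood estimates in logistic regression models. \emph{Biometrika}, 71, 1984.
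\bibitem[Amari(1998)]{amari} S.~Amari. Natural gradient works efficiently in learning. \emph{Neural Computation}, 10, 1998.
\bibitem[Bach(2010)]{bach} F.~Bach. Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4, 2010.
\bibitem[Ben-Tal and Teboulle(1990)]{bt} A.~Ben-Tal and M.~Teboulle. A geometric property of the least squares solution of linear equations. \emph{Linear Algebra and its Applications}, 139, 1990.
\bibitem[B\"urgisser et~al.(2020)]{blnw} P.~B\"urgisser, Y.~Li, H.~Nieuwboer, and M.~Walter. Interior-point methods for unconstrained geometric programming and scaling problems. arXiv:2008.12110, 2020.
\bibitem[Cominetti and San~Mart\'in(1994)]{csm} R.~Cominetti and J.~San~Mart\'in. Asymptotic analysis of the exponential penalty trajectory in linear programming. \emph{Mathematical Programming}, 67, 1994.
\bibitem[Doikov(2023)]{doikov} N.~Doikov. Minimizing quasi-self-concordant functions by gradient regularization of Newton method. arXiv:2308.14742, 2023.
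\bibitem[Eck and Geyer(2018)]{eck} D.~J. Eck and C.~J. Geyer. Computationally efficient likelihood inference in exponential families when the maximum likelihood estimator does not exist. arXiv:1803.11240, 2018.
\bibitem[Geyer(2009)]{geyer} C.~J. Geyer. Likelihood inference in exponential families and directions of recession. \emph{Electronic Journal of Statistics}, 3, 2009.
\bibitem[Gunasekar et~al.(2018)]{gunasekar} S.~Gunasekar, J.~Lee, D.~Soudry, and N.~Srebro. Characterizing implicit bias in terms of optimization geometry. In \emph{ICML}, 2018.
\bibitem[Ji and Telgarsky(2018)]{jt} Z.~Ji and M.~Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.
\bibitem[Karimireddy et~al.(2018)]{ksj} S.~P. Karimireddy, S.~U. Stich, and M.~Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.
\bibitem[Kerekes et~al.(2021)]{kerekes} A.~Kerekes, A.~M\'esz\'aros, and F.~Husz\'ar. Depth without the magic: inductive bias of natural gradient descent. arXiv:2111.11542, 2021.
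\bibitem[Kohlberg(1971)]{kohlberg} E.~Kohlberg. On the nucleolus of a characteristic function game. \emph{SIAM Journal on Applied Mathematics}, 20, 1971.
\bibitem[Lee et~al.(2016)]{lee} J.~D. Lee, M.~Simchowitz, M.~I. Jordan, and B.~Recht. Gradient descent only converges to minimizers. In \emph{COLT}, 2016.
\bibitem[Marteau-Ferey et~al.(2019)]{mbr} U.~Marteau-Ferey, F.~Bach, and A.~Rudi. Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. In \emph{NeurIPS}, 2019.
\bibitem[Mukherjee et~al.(2013)]{mrs} I.~Mukherjee, C.~Rudin, and R.~E. Schapire. The rate of convergence of AdaBoost. \emph{Journal of Machine Learning Research}, 14, 2013.
\bibitem[Nelder and Wedderburn(1972)]{nw} J.~A. Nelder and R.~W.~M. Wedderburn. Generalized linear models. \emph{Journal of the Royal Statistical Society A}, 135, 1972.
\bibitem[Panageas and Piliouras(2017)]{pp} I.~Panageas and G.~Piliouras. Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. In \emph{ITCS}, 2017.
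\bibitem[Schmeidler(1969)]{schmeidler} D.~Schmeidler. The nucleolus of a characteristic function game. \emph{SIAM Journal on Applied Mathematics}, 17, 1969.
\bibitem[Soudry et~al.(2018)]{soudry} D.~Soudry, E.~Hoffer, M.~S. Nacson, S.~Gunasekar, and N.~Srebro. The implicit bias of gradient descent on separable data. \emph{Journal of Machine Learning Research}, 19, 2018.
\bibitem[Stewart(1989)]{stewart} G.~W. Stewart. On scaled projections and pseudoinverses. \emph{Linear Algebra and its Applications}, 112, 1989.
\bibitem[Todd(1990)]{todd} M.~J. Todd. A Dantzig--Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. \emph{Operations Research}, 38, 1990.
\bibitem[Vavasis and Ye(1996)]{vy} S.~A. Vavasis and Y.~Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. \emph{Mathematical Programming}, 74, 1996.
\end{thebibliography}

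\appendix

\section{Omitted proofs from Section~\ref{sec:struct}}

\begin{proof}[Proof of Theorem~\ref{thm:struct}]
By definition, each $a\in I_+$ has a witness: a vector whose margins are all nonnegative and whose margin on $a$ is positive.
The sum of these witnesses has positive margins on $I_+$. Its margins on $I_0$ are nonnegative, and hence zero by the definition of $I_0$.
A multiple $u$ of this sum lies in $P$.

Let $v\in S$ be nonzero. If $\ip{z_a}{v}\ge0$ for all $a\in I_0$, then one of these inequalities is strict, and $v+\tau u$ is a witness for that pair when $\tau$ is large.
This is impossible. By compactness of the unit sphere, $\max_{a\in I_0}\ip{-z_a}{v}\ge c|v|$ on $S$.
Every summand of $\cR_S$ is nonnegative because $(i,y_i)\in I_0$, so $\cR_S(v)\ge c|v|$.
The Hessian of $\cR_S$ is positive definite on $S$ for the same reason that $H$ is on $\R^d$. Thus $\bar v$ exists and is unique.
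Since $\cR\ge\cR_S$ and $\cR(\bar v+\tau u)\to\cR_S(\bar v)$, it follows that $\cR_S(\bar v)=\bar\cR$.
If $I_+$ is empty then $\cR=\cR_S$. Otherwise $\cR>\cR_S$ everywhere, and the infimum is not attained.

The $z_a$ span $\R^d$, so $P$ contains no line and has a vertex. The constraints tight at $u\in P$ are those with $\ip{z_a}{u}\le1$, which gives the description of the vertices.
Each of the finitely many faces has at most one center. An unbounded face has a recession direction, along which no margin decreases, so it has no center.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:risk}}

The first lemma compares $\cR$ with $\cR_S$.

\begin{lemma}\label{lem:basic}
The following hold on $\cW$, with constants depending only on the data and $M$.
\begin{enumerate}
\item[(a)] $1\le N_i\le e^M$, $|v|\le C$, and $p_a\asymp\exp(-\ip{z_a}{\Pip w})$. In particular, $p_a\ge c$ on $I_0$.
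\item[(b)] $Q\le\Delta\asymp Q+|v-\bar v|^2$, and $\Delta=Q+\cO(Q^2+|v-\bar v|^2)$.
\item[(c)] $\nabla\cR=\nabla\cR_S+\cO(Q)$ and $H=\nabla^2\cR_S+\cO(Q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $\sum_i\ln N_i\le M$ and $c|v|\le\cR_S\le\cR$.
Let $Q_i:=\sum_{y:(i,y)\in I_+}p_{iy}$, so that $Q_i\le1-p_{iy_i}\le1-e^{-M}$. Then $\cR-\cR_S=-\sum_i\ln(1-Q_i)$, which is at least $Q$ and equals $Q+\cO(Q^2)$.
Also $\cR_S(v)-\bar\cR\asymp|v-\bar v|^2$ on bounded subsets of $S$, and $Q\le n$. This proves (b).
The first two derivatives of $\cR$ are sums of means and covariances of $-z_{iy}$ under $(p_{iy})_y$.
Those of $\cR_S$ are the same sums after conditioning on $I_0$, which changes the $i$th distribution by $Q_i$ in total variation. This proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bounded}]
Since $s_{iy_i}=-\beta_i$ and $p_{iy_i}\ge e^{-M}$,
\[
  \sum_i\beta_i=\lambda^2=\sum_ap_as_a^2\ge e^{-M}\sum_i\beta_i^2,
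\]
so $|\beta|\le\sqrt n\,e^M$. By \eqref{eq:normal}, $\delta$ is the least squares solution with rows $z_a$, weights $p_a$ and targets $1+\beta_i$.
Lemma~\ref{lem:ls} gives $|\delta|\le C$.

The $s_a$ are therefore bounded, and \eqref{eq:curv} gives $\varphi''\le C\lambda^2$ on $[0,1]$.
So there is a constant $h_0\in(0,1]$ such that all $h\le h_0$ pass \eqref{eq:armijo}. Taking $h=h_0$ shows that $\Delta\ge h_0\lambda^2/4$.

For the reverse bound, fix $u\in P$. Then $\ip gu\ge Q$ and $u^\top Hu\le\sum_ap_a\ip{z_a}{u}^2\le CQ$. By Cauchy--Schwarz,
\[
  \lambda^2=g^\top H^{-1}g\ge\frac{\ip gu^2}{u^\top Hu}\ge cQ .
\]
Since $H$ is bounded, $|g|^2\le C\lambda^2$. Strong convexity of $\cR_S$ on bounded subsets of $S$ and Lemma~\ref{lem:basic}(c) give
$|v-\bar v|\le C|\nabla\cR_S(v)|\le C(|g|+Q)$. Hence $\Delta\le C\lambda^2$ by Lemma~\ref{lem:basic}(b).

Finally, the iterates stay in $\cW$ and $\eta_t\ge\eta h_0/2$, so $\Delta_{t+1}\le\Delta_t-\eta_t\lambda_t^2/4\le(1-c\eta)\Delta_t$.
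\end{proof}

Let $\delta_S(v)$ be the Newton direction of $\cR_S$ on $S$. Substituting Lemma~\ref{lem:basic}(c) into $H\delta=g$ and using $|\delta|\le C$ gives
\begin{equation}\label{eq:deltaS}
  \Pi_S\delta=\delta_S(v)+\cO(Q)=-(v-\bar v)+\cO\big(|v-\bar v|^2+Q\big)\qquad\text{on }\cW .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
For $a\in I_0$, the bound $p_a\ge c$ gives $|s_a|\le C\lambda\le C\sqrt\Delta$. Taking $a=(i,y_i)$ bounds $\beta_i$.
Then $\ip{z_a}{\delta}=s_a+\beta_i=\cO(\sqrt\Delta)$ for all $a\in I_0$, which bounds $\Pi_S\delta$.

For the second claim, let $\mu:=\min_{a\in I_+}\ip{z_a}{\Pip w}$, so that $Q\asymp e^{-\mu}$.
If $\mu\le0$, then $\Delta\ge Q\ge c$, and the claim follows from $|\delta|\le C$. So assume $\mu>0$.
Fix $\epsilon\in(0,1/2)$ smaller than every nonzero number among the finitely many
\[
  \min_{u\in S^\perp}\ \max_{a\in T}\big|\ip{z_a}{u}-1\big|,\qquad\emptyset\ne T\subseteq I_+ .
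\]
For each $T$ at which this number is zero, fix a minimizer $u_T$. Now take
\[
  T:=\{a\in I_+:\ip{z_a}{\Pip w}\le(1+\epsilon)\mu\}.
\]
The vector $\Pip w/\mu$ shows that the number for this $T$ is at most $\epsilon$, so it is zero. Also $\sum_{a\in I_+\setminus T}p_a\le Ce^{-(1+\epsilon)\mu}\le CQ^{1+\epsilon}$.
Write $r_a:=\ip{z_a}{\delta}-1$, and take the inner product of \eqref{eq:normal} with $\Pip\delta-u_T\in S^\perp$:
\[
  \sum_{a\in I_+}p_a\,(r_a-\beta_i)\Big(r_a-\big(\ip{z_a}{u_T}-1\big)-\ip{z_a}{\Pi_S\delta}\Big)=0 .
\]
All factors are bounded, and $\ip{z_a}{u_T}=1$ on $T$. By the first claim,
$\sum_{a\in I_+}p_ar_a^2\le CQ^{1+\epsilon}+CQ\sqrt\Delta\le CQ\Delta^\epsilon$.
\end{proof}

Now fix a trajectory. Lemmas~\ref{lem:bounded}, \ref{lem:fit} and \ref{lem:basic} show that $\Delta_t$, $Q_t$, $v_t-\bar v$ and each $\beta_i(w_t)$ are of the form $\zeta_t$.
In particular, each $N_i(w_t)$ is a positive constant plus $\zeta_t$. By Lemma~\ref{lem:full}, $\eta_t=\eta$ for all large $t$. Hence, in the notation \eqref{eq:defs},
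\begin{equation}\label{eq:rec}
  q_a(t+1)=q_a(t)\exp\big(-\eta r_a(t)+\zeta_t\big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:lock}]
The $r_a(t)$ are bounded, so \eqref{eq:rec} and Cauchy--Schwarz give
\[
  \sum_{a\in J}|q_a(t+1)-q_a(t)|\le F_t\big(C\sqrt{E_t}+\zeta_t\big)=F_t\,\zeta_t .
\]
Thus $F_{t+1}/F_t=1+\zeta_t$, and $F_t$ has a finite positive limit. The same display now shows that $q_a(t)=\bar q_a+\zeta_t$, with $\sum_a\bar q_a=\lim_tF_t>0$.
The remaining claims follow from the identity $\ip{z_a}{w_t}-\theta\eta t=-\ln q_a(t)-\ln N_i(w_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
For $J=I_+$ and $\theta=1$, Lemma~\ref{lem:fit} gives $E_t\le C\Delta_t^c=\zeta_t$. By Lemma~\ref{lem:lock}, $Q_t=(\kappa+\zeta_t)e^{-\eta t}$ with $\kappa>0$. By \eqref{eq:deltaS},
\[
  |v_{t+1}-\bar v|\le\big(1-\eta+o(1)\big)|v_t-\bar v|+Ce^{-\eta t}.
\]
Since $1-\eta<e^{-\eta}$, this implies $|v_t-\bar v|=\cO(e^{-\eta t})$. Lemma~\ref{lem:basic}(b) then gives $\Delta_t=Q_t+\cO(e^{-2\eta t})$.
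\end{proof}

\section{Omitted proofs from Section~\ref{sec:param}}

\subsection{Convergence to a ray}

Let $U\neq\R^d$ be settled and $J=\{a:z_a\notin U\}$. Define the projected vectors $\tilde z_a:=\Pi_{U^\perp}z_a$ and the affine space $\cA:=u_U+U^\perp$.
Sums run over $J$ unless marked otherwise, and $\pi(T):=\sum_{a\in T}\pi_a$. The weights $\pi_a=\pi_a(t)$ do not depend on $\theta$, and they satisfy
\begin{equation}\label{eq:pi}
  \pi_a\asymp\exp\big(\theta_t\eta t-\ip{z_a}{w_t}\big).
\end{equation}
Because $U$ is settled, $\Pi_U\delta_t=u_U+\zeta_t$, and the bounded sequence $w_t/(\eta t)$ is within $\cO(1/t)$ of $\cA$.

Projecting \eqref{eq:normal} onto $U^\perp$ removes every pair outside $J$. After division by $\sum_{a\in J}p_a$, what remains is
\begin{equation}\label{eq:normalJ}
  \sum_a\pi_a\big(\ip{z_a}{\delta_t}-1\big)\tilde z_a=\zeta_t .
\end{equation}
For $u\in\cA$, it holds that $\ip{z_a}{\delta_t-u}=\ip{\tilde z_a}{\delta_t-u}+\zeta_t$. So, uniformly over $u$ in any finite subset of $\cA$,
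\begin{equation}\label{eq:orth}
  \sum_a\pi_a\big(\ip{z_a}{\delta_t}-1\big)\ip{z_a}{\delta_t-u}=\zeta_t .
\end{equation}

For nonempty $T\subseteq J$ and real $\vartheta$, let
\[
  \rho_T(\vartheta):=\min_{u\in\cA}\ \max_{a\in T}\big|\ip{z_a}{u}-\vartheta\big| .
\]
This function is $1$-Lipschitz. Its zero set corresponds to the intersection of a line with an affine space, so it is empty, a single point, or all of $\R$.
Given $\epsilon>0$, let $T_t:=\{a\in J:\ip{z_a}{w_t}\le(\theta_t+\epsilon)\eta t\}$. Using \eqref{eq:pi} and the point of $\cA$ nearest to $w_t/(\eta t)$,
\begin{equation}\label{eq:top}
  \pi(J\setminus T_t)=\zeta_t,\qquad \rho_{T_t}(\theta_t)\le\epsilon+\cO(1/t).
\end{equation}
Whenever a vector $u\in\cA$ with prescribed margins on $T_t$ is used below, one such vector is fixed for each possible set $T_t$, so that \eqref{eq:orth} applies.

\begin{proof}[Proof of Lemma~\ref{lem:speed}]
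The sequence $\theta_t$ is bounded, its increments are $\cO(1/t)$, and $\liminf_t\theta_t>1$ because $U$ is settled. Suppose it does not converge.
Choose $\vartheta$ strictly between its lower and upper limits, avoiding the finitely many points which are the only zero of some $\rho_T$.
Choose $\epsilon>0$ with $2\epsilon$ smaller than every nonzero $\rho_T(\vartheta)$.

There are infinitely many times $t$ with $\theta_t\le\vartheta<\theta_{t+1}$, and $\theta_t\to\vartheta$ along them.
At all large such times, \eqref{eq:top} forces $\rho_{T_t}(\vartheta)=0$. By the choice of $\vartheta$, the function $\rho_{T_t}$ then vanishes identically.
In particular, some $u\in\cA$ has $\ip{z_a}{u}=1$ on $T_t$. With this $u$, \eqref{eq:orth} and \eqref{eq:top} show that
$\sum_a\pi_a(\ip{z_a}{\delta_t}-1)^2\to0$ along these times.
A pair $a$ attaining the minimum in $\theta_t$ has $\pi_a\ge c$ by \eqref{eq:pi}, so $\ip{z_a}{\delta_t}=1+o(1)<\theta_t$. Therefore
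\[
  \theta_{t+1}\le\frac{t\theta_t+\ip{z_a}{\delta_t}}{t+1}<\theta_t,
\]
which contradicts the choice of $t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ascent}]
The first claim holds because $F_t\asymp e^{(\theta-\theta_t)\eta t}$. For the second, choose $\epsilon>0$ with $2\epsilon$ smaller than every nonzero $\rho_T(\theta)$.
By \eqref{eq:top}, for all large $t$, some $u\in\cA$ has $\ip{z_a}{u}=\theta$ on $T_t$. Then \eqref{eq:orth} and \eqref{eq:top} give
$\sum_a\pi_a(r_a+\theta-1)r_a=\zeta_t$, that is,
\[
  -\sum_a\pi_ar_a=\frac{E_t}{\theta-1}+\zeta_t .
\]
By \eqref{eq:rec} and Jensen's inequality, $\ln(F_{t+1}/F_t)\ge-\eta\sum_a\pi_ar_a+\zeta_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
Equation \eqref{eq:normalJ} says that $(\theta-1)\sum_a\pi_a\tilde z_a=-\sum_a\pi_ar_a\tilde z_a+\zeta_t$. Since $\theta>1$,
\begin{equation}\label{eq:balance}
  \Big|\sum_a\pi_a\tilde z_a\Big|\le C\sqrt{E_t}+\zeta_t .
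\end{equation}

\emph{Step 1: the pairs that carry the weight.}
The set of $u\in\cA$ with $\ip{z_a}{u}\ge\theta$ on $J$ is nonempty, as it contains every limit point of $w_t/(\eta t)$.
Choose $u^*$ in this set so that $T^*:=\{a\in J:\ip{z_a}{u^*}=\theta\}$ is minimal under inclusion. Then
\[
  \sum_a\pi_a\big(\ip{z_a}{u^*}-\theta\big)=\sum_a\pi_ar_a+\Big\langle\sum_a\pi_a\tilde z_a,\ u^*-\delta_t\Big\rangle+\zeta_t .
\]
The left side is at least $c\,\pi(J\setminus T^*)$, so \eqref{eq:balance} gives
\begin{equation}\label{eq:outside}
  \pi(J\setminus T^*)\le C\sqrt{E_t}+\zeta_t .
\end{equation}
Lemma~\ref{lem:ascent} implies $\liminf_tE_t=0$. Hence $T^*$ is nonempty.

\emph{Step 2: a convex function.}
Let $V:=\spn\{\tilde z_a:a\in T^*\}$ and $x_t:=\Pi_V(w_t-\eta tu^*)$. Since $\Pi_U(w_t-\eta tu^*)=w_U+\zeta_t$, there are constants $k_a>0$ with
\[
  q_a(t)=k_ae^{-\ip{\tilde z_a}{x_t}}(1+\zeta_t)\qquad\text{for }a\in T^* .
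\]
Define $f(x):=\ln\sum_{a\in T^*}k_ae^{-\ip{\tilde z_a}{x}}$ on $V$. Every nonzero $x\in V$ has $\ip{\tilde z_a}{x}<0$ for some $a\in T^*$,
since otherwise adding a small positive multiple of $x$ to $u^*$ would shrink $T^*$.
So $f(x)\ge c|x|-C$, and $f$ has a minimizer $\bar x$, with value $\bar f$. By convexity,
\[
  f(x)-\bar f\le|\nabla f(x)|\,|x-\bar x|\le C|\nabla f(x)|\,\big(1+f(x)-\bar f\big),
\]
and thus $\min\{1,f(x)-\bar f\}\le C|\nabla f(x)|$. Set
\[
  G_t:=f(x_t)-\bar f-\ln\pi(T^*)\ \ge0,\qquad\text{so that}\qquad \ln F_t=\bar f+G_t+\zeta_t .
\]
Suppose $\pi(T^*)\ge1/2$. Then $-\ln\pi(T^*)\le2\pi(J\setminus T^*)$ and $|\nabla f(x_t)|\le2|\sum_{a\in T^*}\pi_a\tilde z_a|+\zeta_t$, so \eqref{eq:balance} and \eqref{eq:outside} give
\begin{equation}\label{eq:errbound}
  \min\{1,G_t\}\le C\sqrt{E_t}+\zeta_t .
\end{equation}
If instead $\pi(T^*)<1/2$, then $1\le2\pi(J\setminus T^*)$, and \eqref{eq:errbound} follows from \eqref{eq:outside} alone.

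\emph{Step 3: no escape.}
By Lemma~\ref{lem:ascent} and \eqref{eq:errbound}, there are fixed $c_1,c_2,C_1>0$ such that, for all large $t$,
\[
  G_{t+1}\ge G_t+c_1\min\{1,G_t\}^2-C_1e^{-c_2t}.
\]
Suppose that $c_1\min\{1,G_{t_1}\}^2>2C_1e^{-c_2t_1}$ at one such time $t_1$. By induction, $G_t$ then increases by at least
$c_1\min\{1,G_{t_1}\}^2/2>0$ at every step from $t_1$ on. This contradicts $\ln F_t=o(t)$. Therefore $G_t=\zeta_t$.
Lemma~\ref{lem:ascent} now gives $E_t\le C(G_{t+1}-G_t)+\zeta_t=\zeta_t$.
Finally, letting $t\to\infty$ in \eqref{eq:balance} gives $\sum_a\bar q_a\tilde z_a=0$.
\end{proof}

\subsection{Only vertices attract}

\begin{proof}[Proof of Lemma~\ref{lem:attract}]
Take $M=\bar\cR+1$, so that the constants in this proof depend only on the data and $\eta$. Suppose $\Delta_0\le\min\{1,\Delta^*\}$, so that every step equals $\eta$.
Let $T:=\{a:\ip{z_a}{u}=1\}$, fix $\tau\ge0$, and put $x_t:=w_t-\bar v-(\tau+\eta t)u$.

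If $|x_t|\le1$, then $p_a(w_t)\asymp e^{-(\tau+\eta t)\ip{z_a}{u}}$, and so $p_a(w_t)\ge cQ_t$ on $T$.
Lemma~\ref{lem:fit} then bounds $|\ip{z_a}{\delta_t-u}|$ for $a\in T$, and also $|\Pi_S(\delta_t-u)|$, by $C\Delta_t^c$.
Since $u$ is a vertex, $S$ and $\{z_a:a\in T\}$ together span $\R^d$. Hence, by Lemma~\ref{lem:bounded},
\[
  |x_{t+1}-x_t|=\eta|\delta_t-u|\le C\Delta_0^c\,e^{-ct}.
\]
So there is $\epsilon>0$, independent of $\tau$, such that $|x_0|<1/2$ and $\Delta_0<\epsilon$ imply $|x_t|\le1$ for all $t$, and thus $\bar u=u$.
These two conditions define an open set of $w_0$, which contains $\bar v+\tau u$ when $\tau$ is large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:repel}]
The derivative of $H$ in a direction $\xi$ is $-\sum_ap_a\ip{\hat z_a}{\xi}\hat z_a\hat z_a^\top$. Differentiating $H\delta=g$ therefore gives
\[
  \D\delta=H^{-1}K,\qquad K:=\sum_ap_a(s_a-1)\hat z_a\hat z_a^\top .
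\]
Define the linear map $\Lambda b:=H^{-1}\sum_ap_ab_a\hat z_a$. It returns the first $d$ coordinates of the least squares solution with weights $p_a$, targets $b_a$,
and rows $(z_a,\mathbf e_i)\in\R^{d+n}$, that is, with one intercept for each example. These rows span $\R^{d+n}$.

Evaluate all quantities at $x+\tau\bar u$, and let $x\to\bar w$ and $\tau\to\infty$. Then $p_a=(k_a+o(1))e^{-\tau\ip{z_a}{\bar u}}$ for some constants $k_a>0$.
So the coefficients $\omega_B$ of Lemma~\ref{lem:ls} converge, and hence $\Lambda$ converges. Each $\bar z_i$ converges to a point of $S$.
Next, $\delta=\Lambda b$, where $b_{iy_i}=-1/p_{iy_i}$ and all other entries of $b$ are zero. Thus $\delta$ converges, and its limit is $\bar u$ because this is its limit along the given trajectory.
It follows that $s_a\to\ip{z_a}{\bar u}$, and that $\D\delta\,\xi=\Lambda\big((s_a-1)\ip{\hat z_a}{\xi}\big)_a$ converges for every $\xi$. This defines $A$.

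If $\bar u$ is not a vertex, choose $\xi\ne0$ orthogonal to every $z_a$ with $\ip{z_a}{\bar u}\le1$, and let
\[
  \theta:=\min\{\ip{z_a}{\bar u}:\ip{z_a}{\xi}\ne0\}>1 .
\]
Then $\ip{\bar z_i}{\xi}=\cO(e^{-\theta\tau})$. In both $\xi^\top H\xi$ and $\xi^\top K\xi$, the pairs with $\ip{z_a}{\xi}=0$ therefore contribute $\cO(e^{-2\theta\tau})$.
The dominant terms, of order $e^{-\theta\tau}$, are those with $\ip{z_a}{\xi}\neq0$ and $\ip{z_a}{\bar u}=\theta$. Hence $\xi^\top K\xi/\xi^\top H\xi\to\theta-1$.
The eigenvalues of $H^{-1}K$ are real, and the largest is at least this ratio. By continuity of the spectrum, $A$ has a real eigenvalue of at least $\theta-1>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:null}]
It suffices to show that the image of $\Phi_h$ contains a ball. Indeed, Sard's theorem then shows that the real analytic function $\det\D\Phi_h$ is not identically zero,
so its zero set is null. The complement of that set is covered by countably many open sets on which $\Phi_h$ is a diffeomorphism.

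First consider $\cR_S$. Let $(p_a^S)_{a\in I_0}$ be the probabilities at $v\in S$, conditioned on $I_0$ within each example.
Within an example, $\ip{z_a}{v}$ and $-\ln p_a^S$ differ by a constant, so they have the same variance. Therefore
\[
  v^\top\nabla^2\cR_S(v)\,v\le\sum_{a\in I_0}p_a^S(\ln p_a^S)^2\le|I_0| .
\]
Let $\sigma(v):=\ip{\nabla\cR_S(v)}{v}\ge\cR_S(v)-\cR_S(0)$, which tends to infinity with $|v|$. By Cauchy--Schwarz, $-\ip{\nabla\cR_S(v)}{\delta_S(v)}\ge\sigma(v)^2/|I_0|$.
Since $\nabla\cR_S$ is bounded, there is a radius $\rho_1>0$ such that, for all $v\in S$ with $|v|=\rho_1$ and all $|\xi|\le1$,
\begin{equation}\label{eq:sphere}
  \sigma(v)>0,\qquad \ip{\nabla\cR_S(v)}{\xi-v-h\delta_S(v)}\ge-C-\sigma(v)+\frac{h\,\sigma(v)^2}{|I_0|}\ge1 .
\end{equation}

Take $M:=1+\max\{\cR_S(v):v\in S,\ |v|\le\rho_1\}$ and $\rho_2:=2+\sup_{\cW}|\delta|$, and let
\[
  \mathcal K:=\{v+x:\ v\in S,\ |v|\le\rho_1,\ x\in S^\perp,\ |x|\le\rho_2\}.
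\]
Fix $u\in P$. As $\tau\to\infty$, the set $\tau u+\mathcal K$ eventually lies in $\cW$, and $Q\to0$ uniformly on it. For $|\xi|\le1$, define a vector field on $\mathcal K$ by
\[
  X(v+x):=(\Pip-\Pi_S)\big(\Phi_h(\tau u+v+x)-\tau u-\xi\big).
\]
Take $\tau$ large, independently of $\xi$. Where $|v|=\rho_1$, \eqref{eq:deltaS} and \eqref{eq:sphere} show that $\nabla\cR_S(v)$ has a positive inner product with both $X$ and $v+x$.
Where $|x|=\rho_2$, the vector $x$ has a positive inner product with both. So at no boundary point is $X$ a negative multiple of $v+x$.

If $X$ had no zero, then sending each point of $\mathcal K$ to the boundary point of $\mathcal K$ in the direction of $-X$ would define a continuous map with no fixed point,
contrary to Brouwer's theorem. Hence $X$ has a zero, which means that $\tau u+\xi$ lies in the image of $\Phi_h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:param}, part 2]
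The first statement is Lemma~\ref{lem:attract}. For the second, let $(\bar w,\bar u)$ be the ray of some trajectory, with $\bar u$ not a vertex.
Let $\Gamma:=I+\eta A$, with $A$ from Lemma~\ref{lem:repel}. Write $\R^d=V_+\oplus V_-$, where $V_+\ne\{0\}$ and $V_-$ are the invariant subspaces of $\Gamma$
for the eigenvalues of modulus greater than one and at most one. Choose norms on them, and numbers $1<\alpha_-<\alpha_+$, with
\[
  \|\Gamma\xi\|\ge\alpha_+\|\xi\|\ \text{ on }V_+,\qquad \|\Gamma\xi\|\le\alpha_-\|\xi\|\ \text{ on }V_- .
\]
On $\R^d$, use the norm $\|\xi\|:=\max\{\|\xi^+\|,\|\xi^-\|\}$, and put $\epsilon:=(\alpha_+-\alpha_-)/2$.
By Lemma~\ref{lem:repel}, there are an open ball $\mathcal N$ around $\bar w$ and a number $\tau_0$ such that $\|\D\Phi_\eta-\Gamma\|\le\epsilon$ on $\mathcal N+\tau\bar u$ for all $\tau\ge\tau_0$.
For integers $t\ge\tau_0/\eta$, define the Borel set
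\[
  \mathcal B_t:=\big\{w:\ \Phi_\eta^k(w)\in\mathcal N+\eta(t+k)\bar u\ \text{ for all }k\ge0\big\}.
\]
The difference $\xi_k$ between the orbits of two points of $\mathcal B_t$ is bounded, and it satisfies $\|\xi_{k+1}-\Gamma\xi_k\|\le\epsilon\|\xi_k\|$. If $\|\xi_k^+\|\ge\|\xi_k^-\|$, then
\[
  \|\xi_{k+1}^+\|\ge\frac{\alpha_++\alpha_-}{2}\,\|\xi_k\|\ge\|\xi_{k+1}^-\| .
\]
A nonzero $\xi_0\in V_+$ would therefore grow geometrically, which is impossible. So $\mathcal B_t$ meets each translate of $V_+$ at most once, and it is null by Fubini's theorem.

There are finitely many centers $\bar u$. For each one that is not a vertex, countably many of the balls $\mathcal N$ cover all offsets $\bar w$ that occur with it.
This yields a countable family of null sets $\mathcal B_t$, and every trajectory whose velocity is not a vertex enters one of them.
The starting point of such a trajectory lies in the preimage of that set under one of the countably many finite compositions of the maps $\Phi_{\eta2^{-j}}$, $j\ge0$.
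All of these preimages are null by Lemma~\ref{lem:null}.
\end{proof}

\subsection{Full steps do not follow the flow}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Name the four distinct vectors $z_1,\dots,z_4$ in the order given, and put $m_j:=\ip{z_j}{w}$.
In the binary case, $\delta$ is the least squares solution with targets $b_j=1+e^{-m_j}$ and weight $D_j=e^{-m_j}/b_j^2$ on each copy of $z_j$. At the origin this gives
\[
  \delta(0)=2\begin{pmatrix}2080&-4\\-4&5\end{pmatrix}^{-1}\begin{pmatrix}2016\\1\end{pmatrix}=\frac1{5192}\begin{pmatrix}10084\\10144\end{pmatrix}\in\Omega .
\]
The full step is accepted, because $H(w)\preceq H(0)$ for all $w$.

On $\Omega$, every $m_j\ge1.9$, so $1\le b_j\le1.15$. Moreover $m_2\ge\max\{m_1,m_3\}+3.8$ and $m_4\ge\max\{m_1,m_3\}+11.4$, so
\[
  D_2\le0.03\min\{D_1,D_3\},\qquad D_4\le2\cdot10^{-5}\min\{D_1,D_3\}.
\]
Apply Lemma~\ref{lem:ls}, merging identical bases. The unnormalized coefficients and the basic solutions $\xi$ are as follows.
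\[
\begin{array}{c|ccc}
B&\omega_B&\xi^{(2)}&\ip{z_3}{\xi}\\\hline
\{1,3\}&2000D_1D_3&2b_1-b_3&b_3\\
\{1,2\}&6000D_1D_2&b_2-2b_1&4b_1-b_2\\
\{1,4\}&2000D_1D_4&8b_1-b_4&b_4-6b_1\\
\{2,3\}&48D_2D_3&(b_2-b_3)/2&b_3\\
\{2,4\}&300D_2D_4&(4b_2-b_4)/5&(2b_4-3b_2)/5\\
\{3,4\}&36D_3D_4&(b_4-4b_3)/3&b_3
\end{array}
\]
The first row has $\xi^{(2)}\ge0.85$ and $\ip{z_3}{\xi}\ge1$. The other rows have $\xi^{(2)}\ge-2$ and $\ip{z_3}{\xi}\ge-6$,
and their coefficients sum to less than $0.1$ times the first. Hence, on $\Omega$,
\[
  \delta^{(2)}\ge\frac{0.85-0.2}{1.1}>\frac12,\qquad \ip{z_3}{\delta}\ge\frac{1-0.6}{1.1}>0 .
\]
So the iterates never leave $\Omega$, and $\bar u^{(2)}\ge1/2$. The bounded faces of $P$ are the vertices $(1,\pm1)$ and the edge between them, whose center is $(1,0)$.
Theorem~\ref{thm:param} gives $\bar u=(1,1)$.

Along the flow, $g^{(2)}=e^{-\tau}/2>0$. On $\Omega$, however,
\[
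  g^{(2)}=\frac{3e^{-m_2}}{b_2}-\frac{e^{-m_3}}{b_3}-\frac{e^{-m_4}}{b_4}\le e^{-m_3}\Big(3e^{-3.8}-\frac1{1.15}\Big)<0 .\qedhere
\]
\end{proof}

\end{document}
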